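\documentclass[11pt]{article}

\usepackage{amsmath, amsfonts, amsthm, amssymb, bm, booktabs, fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{obs}{Observation}
\newtheorem{rem}{Remark}

\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bSig}{\bm{\Sigma}}
\DeclareMathOperator{\tr}{tr}

\title{Tight Bounds for $K$-Adaptable Decision Rules \\ in Two-Stage Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how well a two-stage robust optimization problem can be approximated by preparing $K$ constant or affine recourse policies and choosing among them once the uncertainty is revealed. For covering problems with $m$ constraints and all $2 \leq K \leq 2^m$, we prove that the worst-case approximation ratio is \emph{(i)} $\Theta(\min\{\sqrt{m}, \, m/\log K\})$ for affine policies, and likewise for polynomial policies of any fixed degree, and \emph{(ii)} $\Theta(m/\log K)$ for constant policies, even under mixed-integer recourse. In the worst case and up to constant factors, $2^{\sqrt{m}}$ freely chosen affine pieces are therefore no better than one, and beyond that number affine pieces are no better than constant ones. For general problems with fixed continuous recourse, we show that the benefit of additional pieces depends on the uncertainty set. The factor by which an $n$-dimensional set must be shrunk for $K$ affine policies to match full adaptivity is $\Theta(n/\log K)$ for the $1$-norm ball, but $\Theta(n/\sqrt{K})$ for boxes and ellipsoids as long as $K \leq n/\log n$.
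\end{abstract}

\section{Introduction}

Optimal recourse policies for dynamic robust optimization problems are usually too complex to compute or to store. There are two standard ways to simplify them: one restricts the recourse to be an affine function of the uncertain parameters, or one restricts it to a short list of contingency plans. Several solution schemes combine both ideas and assign an affine function to each of a number of regions of the uncertainty set. How many regions are needed before this pays off is not known.

We examine this question for \emph{two-stage robust optimization problems} with fixed recourse,
\begin{equation}\label{eq:two}
\theta^\star \; = \; \inf_{\x \in \mathcal{X}} \; \sup_{\bxi \in \Xi} \; \inf_{\y \in \mathcal{Y}} \left\{ \bm{c}^\top \x + \bm{d}^\top \y \, : \, \bm{T}(\bxi) \x + \bm{W} \y \geq \bm{h}(\bxi) \right\}.
\end{equation}
Here $\mathcal{X} \subseteq \mathbb{R}^{N_1}$ and $\mathcal{Y} \subseteq \mathbb{R}^{N_2}$ contain the first- and second-stage decisions, the uncertainty set $\Xi \subseteq \mathbb{R}^n$ is nonempty, compact and convex, $\bm{W} \in \mathbb{R}^{m \times N_2}$, and $\bm{T}$ and $\bm{h}$ are affine. The \emph{$K$-adaptability problem of degree $D$} is
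\begin{equation}\label{eq:kad}
\theta^D_K \; = \; \inf_{\substack{\x \in \mathcal{X}, \\ \y_1, \ldots, \y_K}} \; \sup_{\bxi \in \Xi} \; \inf_{1 \leq k \leq K} \left\{ \bm{c}^\top \x + \bm{d}^\top \y_k(\bxi) \, : \, \y_k(\bxi) \in \mathcal{Y}, \; \bm{T}(\bxi) \x + \bm{W} \y_k(\bxi) \geq \bm{h}(\bxi) \right\},
\end{equation}
where the policies $\y_k$ are polynomial maps of degree at most $D$. The case $D = 0$ is the finite adaptability of Bertsimas and Caramanis~\cite{BC10}, and $D = K = 1$ gives the affine decision rules of~\cite{BGGN04}. The case $D = 1$ with $K > 1$ was introduced by Subramanyam, Gounaris and Wiesemann~\cite{SGW}, who show that it optimizes over \emph{all} piecewise affine decision rules with $K$ pieces, with no restriction on the shape of the pieces or on continuity. A lower bound on $\theta^1_K$ thus applies to every method that produces such a rule, including the iterative partitioning schemes of~\cite{BD16, PdH16}. An example in~\cite{SGW} shows that two affine pieces can be optimal where one loses a factor of two, but that paper gives no general guarantee for these rules.

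A single affine policy is well understood. For covering problems, Bertsimas and Goyal~\cite{BG12} prove that it loses a factor $\mathcal{O}(\sqrt{m})$ and can lose $\Omega(m^{1/2-\delta})$ for any $\delta > 0$. For budget uncertainty sets and nonnegative recourse matrices, the loss is $\mathcal{O}(\log N_2 / \log\log N_2)$~\cite{EHG21}. Lecl\`ere~\cite{Lec26} characterizes when there is no loss for any right-hand side.

For several policies, the literature provides numbers $K$ that suffice for exactness or for additive error bounds~\cite{HKW15, Kur24, QY26}, as well as convergence results as $K \to \infty$~\cite{KMM23, RWH26}. Two negative results are closest to ours. El Housni and Goyal~\cite{EHG18} show, for problems with uncertain constraint coefficients, that polynomially many \emph{constant} policies can be little better than one. Ben-Tal, El Housni and Goyal~\cite{BEG20} construct piecewise affine policies from polytopes that dominate $\Xi$. They show that \emph{this construction} loses $\Omega(\sqrt{m})$ on a budget set if the polytope has polynomially many vertices. Neither result bounds $\theta^1_K$. The difficulty is that an affine policy needs to be feasible only on its own piece, which can be thin and irregular, so that its coefficients are not controlled. We are not aware of an earlier lower bound on the approximation ratio of $K \geq 2$ freely chosen affine pieces that grows with the dimension.

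We make two contributions. For \emph{covering problems}, we determine the worst-case ratio $\theta^D_K/\theta^\star$ up to constant factors for every fixed $D$ and all $2 \leq K \leq 2^m$. In particular, $2^{\Omega(\sqrt{m})}$ pieces are required to improve on the order of the guarantee of~\cite{BG12}. We also determine the ratio of affine policies up to logarithmic factors for instances with nonnegative data and polynomially many variables. For \emph{general problems} with continuous recourse, we prove that a few pieces can help substantially. On boxes and ellipsoids, $K \leq n/\log n$ pieces enlarge the set on which full adaptivity can always be matched by a factor of order $\sqrt{K}$. This rate is optimal, and the pieces can be drawn at random without looking at the problem data. On the $1$-norm ball the gain is only of order $\log K$, and we deduce the order of the optimality gap in the project management benchmark of~\cite{SGW}.

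Section~\ref{sec:analysis} defines our performance measures and states the main theorem. Sections~\ref{sec:covering} and~\ref{sec:general} treat covering problems and general problems, respectively, and Section~\ref{sec:conclusions} concludes.

\textbf{Notation.} We write $[m] = \{1, \ldots, m\}$, $\e_i$ for the unit vectors, $\e$ for the all-ones vector and $\mathbb{I}[\cdot]$ for indicators. The unit ball of the $p$-norm in $\mathbb{R}^n$ is $B_p^n$. A vector $\bm{v}$ \emph{dominates} $\bm{u}$ if $\bm{v} \geq \bm{u}$. The logarithm $\log$ has base $2$. We have not optimized any constants.

\section{Problem Analysis}\label{sec:analysis}

We call~\eqref{eq:two} a \emph{covering problem} if $\bm{T}$ is constant, $\bm{h} \geq \bm{0}$ on $\Xi$, the sets $\mathcal{X}$ and $\mathcal{Y}$ are closed under addition, and $0 < \theta^\star < \infty$. This includes the model of~\cite{BG12}, as well as its variants with nonnegative integer variables in either stage. The signs of $\bm{c}$, $\bm{d}$, $\bm{T}$ and $\bm{W}$ are unrestricted. The recourse of a covering problem is \emph{continuous} if $\mathcal{Y}$ is a convex cone.

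Let $R_0(m, K)$ be the supremum of $\theta^0_K/\theta^\star$ over all covering problems with $m$ constraints. For $D \geq 1$, let $R_D(m, K)$ be the supremum of $\theta^D_K/\theta^\star$ over those with continuous recourse.

\begin{thm}[Worst-Case Ratio]\label{thm:main}
For all $m \geq 1$ and $2 \leq K \leq 2^m$, we have
\begin{equation*}
R_0(m, K) = \Theta\left( \frac{m}{\log K} \right)
\qquad \text{and} \qquad
R_D(m, K) = \Theta\left( \min\left\{ \sqrt{m}, \, \frac{m}{\log K} \right\} \right) \quad \text{for } D \geq 1,
\end{equation*}
where the constants depend only on $D$. The lower bounds hold for instances with a budget uncertainty set, a binary recourse matrix, continuous recourse and no first-stage decisions.
\end{thm}

Outside the covering class, problem~\eqref{eq:kad} can be infeasible although~\eqref{eq:two} is feasible, so no ratio of objective values can be guaranteed. We then compare uncertainty sets instead. For a convex body $\Xi = -\Xi$, we define the \emph{scaling factor} $\sigma_K(\Xi)$ as the infimum of all $\sigma > 0$ with the following property: for all problem data with convex $\mathcal{Y}$, the value $\theta^1_K$ over $\Xi/\sigma$ is at most the value $\theta^\star$ over $\Xi$. Table~\ref{tab:summary} collects our results for both measures.

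\begin{table}[!htb]
\centering
\footnotesize
\begin{tabular}{llll}
\toprule
\textbf{Problem class} & \textbf{Policies} & \textbf{Worst-case ratio} & \\
\midrule
mixed-integer covering & constant & $\Theta(m/\log K)$ & Theorem~\ref{thm:main} \\
continuous covering & fixed degree $D \geq 1$ & $\Theta(\min\{\sqrt{m}, m/\log K\})$ & Theorem~\ref{thm:main} \\
\quad with nonnegative data, $N_2 = m^{\mathcal{O}(1)}$ & affine & $\sqrt{m/\log K}$, up to $\mathcal{O}(\log m)$ & Theorem~\ref{thm:compact} \\
\midrule
& & \textbf{Scaling factor} & \\
\midrule
general, box or ellipsoid & affine & $n/\sqrt{K} + \sqrt{n}$, up to $\mathcal{O}(\sqrt{\log n})$ & Theorem~\ref{thm:box} \\
\quad with $K \leq n/\log n$ & affine & $\Theta(n/\sqrt{K})$ & Theorem~\ref{thm:box} \\
general, $1$-norm ball & affine & $\Theta(n/\log K)$ & Theorem~\ref{thm:project} \\
\bottomrule
\end{tabular}
\caption{Overview of the results, for $2 \leq K \leq 2^m$ (top) and $2 \leq K \leq 2^n$ (bottom).}
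\label{tab:summary}
\end{table}

Our lower bounds share some terminology. A policy \emph{serves} $\bxi$ at cost $\rho$ if it is feasible at $\bxi$ with objective value at most $\rho$. Given an integer $\Gamma \in [m]$, we set $q = \lfloor m/\Gamma \rfloor \geq m/(2\Gamma)$ and label the first $\Gamma q$ coordinates of $\mathbb{R}^m$ by the pairs $(j, a) \in [\Gamma] \times [q]$. A \emph{transversal} $s \in [q]^\Gamma$ picks one coordinate $(j, s_j)$ from each block $j$, and we write $\bm{\chi}(s) = \sum_j \e_{(j, s_j)}$. We use the Chernoff, Hoeffding and bounded differences inequalities, as well as symmetrization and the contraction principle, in their standard forms~\cite{BLM13}. We also use three published facts.
\begin{enumerate}
\item[(F1)] If the uniform distribution on a convex body $Q \subseteq \mathbb{R}^n$ has mean $\bar{\bm{u}}$ and covariance matrix $\bSig$, then $\bar{\bm{u}} + \bSig^{1/2} B_2^n \subseteq Q$~\cite{KLS95}. Hence an affine function with gradient $\bm{b}$ that is nonnegative on $Q$ has value at least $\lVert \bSig^{1/2} \bm{b} \rVert_2$ at $\bar{\bm{u}}$.
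\item[(F2)] Every section of $[0,1]^n$ by an affine subspace of codimension $r$ has $(n-r)$-dimensional volume at most $2^{r/2}$~\cite{Ball89}.
\item[(F3)] For every $\bm{A} \in \mathbb{R}^{n \times r}$ and $\alpha > 0$, there is a diagonal matrix $\bm{M}$ with diagonal entries in $[0,1]$, at most $r/\alpha$ of which differ from $1$, such that the orthogonal projector onto the column space of $\bm{M}\bm{A}$ has all diagonal entries at most $\alpha$~\cite{CLM15}.
\end{enumerate}

\section{Covering Problems}\label{sec:covering}

We prove the upper bounds of Theorem~\ref{thm:main} in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:compact} considers instances with few variables.

\subsection{Upper Bounds}\label{sec:upper}

Fix $\theta > \theta^\star$ and a decision $\x \in \mathcal{X}$ whose worst-case cost is below $\theta$. Let $\mathcal{U} \subseteq \mathbb{R}^m_+$ be a compact convex set such that every $\bm{h}(\bxi)$, $\bxi \in \Xi$, is dominated by a point of $\mathcal{U}$, and every $\bm{u} \in \mathcal{U}$ admits $\y(\bm{u}) \in \mathcal{Y}$ with
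\begin{equation*}
\bm{T}\x + \bm{W}\y(\bm{u}) \geq \bm{u} \qquad \text{and} \qquad \bm{c}^\top \x + \bm{d}^\top \y(\bm{u}) \leq \theta.
\end{equation*}
Unless stated otherwise, we take $\mathcal{U} = \bm{h}(\Xi)$. As in~\cite{BEG20, BG12}, we build policies by domination.

\begin{obs}\label{obs:dom}
Let $N$ be a positive integer. For each $k \in [K]$, consider finitely many points $\bm{u}_{kl} \in \mathcal{U}$ and affine weights $\alpha_{kl} : \Xi \to \mathbb{R}_+$ with $\sum_l \alpha_{kl} \leq N$. Suppose that every $\bxi \in \Xi$ satisfies $\bm{h}(\bxi) \leq \sum_l \alpha_{kl}(\bxi) \bm{u}_{kl}$ for some $k$. Then $\theta^0_K \leq N\theta$ if the weights are constant, and $\theta^1_K \leq N\theta$ if the recourse is continuous.
\end{obs}

\begin{proof}
Since $\mathcal{U} \subseteq \mathbb{R}^m_+$, we can add one term for each $k$ so that the weights sum to $N$. We use the first-stage decision $N\x \in \mathcal{X}$. For constant weights, we have $\sum_l \alpha_{kl} \bm{u}_{kl} = N \bar{\bm{u}}_k$ with $\bar{\bm{u}}_k \in \mathcal{U}$, and we take $\y_k = N \y(\bar{\bm{u}}_k)$. For continuous recourse, we take $\y_k(\bxi) = \sum_l \alpha_{kl}(\bxi) \y(\bm{u}_{kl})$.
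\end{proof}

Let $M_i$ be the maximum of $u_i$ over $\mathcal{U}$, attained at $\bm{u}^i$. Let $\bm{w} \in \mathcal{U}$ maximize $\sum_{i : M_i > 0} \ln w_i$; this is the proportionally fair point of $\mathcal{U}$. With the convention $0/0 = 0$, its first-order optimality condition gives
\begin{equation}\label{eq:fair}
\sum_{i \in [m]} u_i / w_i \; \leq \; m \qquad \forall \bm{u} \in \mathcal{U}.
\end{equation}
This inequality will reduce the design of constant policies to the following combinatorial statement.

\begin{lem}\label{lem:types}
Let $\kappa \in [m]$, and let $\mathcal{T} \subseteq \mathbb{Z}^m_+$ be a nonempty set of vectors of $1$-norm at most $\kappa$. There are at most $2^{14\kappa}$ vectors, each a sum of at most $14m/\kappa$ members of $\mathcal{T}$, such that every member of $\mathcal{T}$ is dominated by one of them.
\end{lem}

\begin{proof}
Assume first that $\kappa \geq \sqrt{m}$, and let $N = \lceil m/\kappa \rceil \leq 2m/\kappa$. A sum of $N$ members of $\mathcal{T}$ has $1$-norm at most $2m$, so there are at most $\binom{3m}{m} \leq 8^m$ such sums $\bm{z}$. For a nonempty set $\mathcal{T}' \subseteq \mathcal{T}$, let $f(\bm{z})$ be the fraction of $\mathcal{T}'$ that $\bm{z}$ dominates. All members of an $N$-tuple from $\mathcal{T}'$ are dominated by the sum of the tuple. Thus $\sum_{\bm{z}} f(\bm{z})^N \geq 1$, and some $\bm{z}$ has $f(\bm{z}) \geq 8^{-m/N} \geq 8^{-\kappa}$. We apply this repeatedly to the members not yet dominated. Since $|\mathcal{T}| \leq 4^m < e^{2m}$, none is left after $2m \, 8^\kappa \leq 2\kappa^2 8^\kappa \leq 2^{14\kappa}$ rounds.

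Assume now that $\kappa < \sqrt{m}$, and let $J$ be the smallest integer with $2^J > \kappa$. For each $j = 0, \ldots, J$, we build a set $\mathcal{C}_j \subseteq \mathcal{T}$ with componentwise maximum $\bm{\mu}^j$, starting from $\mathcal{C}_j = \emptyset$ and $\bm{\mu}^j = \bm{0}$. As long as some $\bm{\tau} \in \mathcal{T}$ exceeds $\bm{\mu}^j$ in more than $\kappa/2^j$ coordinates, we add it to $\mathcal{C}_j$. At most $\kappa/2^{j+1}$ coordinates of $\bm{\tau}$ reach $2^{j+1}$, so each addition raises $\sum_i \min\{\mu^j_i, 2^{j+1}\}$ by at least $\kappa/2^{j+1}$. Hence $|\mathcal{C}_j| \leq 4^{j+1} m/\kappa$.

At termination, every $\bm{\tau} \in \mathcal{T}$ exceeds $\bm{\mu}^j$ in at most $\kappa/2^j$ coordinates, and in none if $j = J$. Assign each coordinate $i$ to the first $j$ with $\tau_i \leq \mu^j_i$. An index $j \geq 1$ receives at most $t_j = 2\kappa/2^j$ coordinates. Therefore $\bm{\tau}$ is dominated by the sum of all members of $\mathcal{C}_0$ and at most $t_j$ members of each $\mathcal{C}_j$, $j \geq 1$.

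For $j \geq 1$, split $\mathcal{C}_j$ into $4^j \kappa$ possibly empty batches of size at most $\lceil 4m/\kappa^2 \rceil \leq 5m/\kappa^2$. Consider all sums formed from $\mathcal{C}_0$ and at most $t_j$ entire batches of each $\mathcal{C}_j$. Every $\bm{\tau}$ is dominated by one of these sums. As $\sum_{j \geq 1} t_j \leq 2\kappa$, each sum has at most $4m/\kappa + 10m/\kappa$ terms. The number of sums is at most
\begin{equation*}
\prod_{j \geq 1} \left( e \, 4^j \kappa / t_j \right)^{t_j} \; \leq \; \prod_{j \geq 1} 2^{(3j+1) \, 2\kappa/2^j} \; \leq \; 2^{14\kappa}. \qedhere
\end{equation*}
\end{proof}

\begin{prop}[Upper Bounds]\label{prop:upper}
Every covering problem satisfies $\theta^0_K \leq \lceil 420 \, m/\log K \rceil \, \theta^\star$ for $2 \leq K \leq 2^m$. If the recourse is continuous, then also $\theta^1_1 \leq \lceil 2\sqrt{m} \, \rceil \, \theta^\star$.
\end{prop}

\begin{proof}
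By~\eqref{eq:fair}, the vector $m\bm{w}$ dominates $\mathcal{U}$, which settles the first claim for $K < 2^{14}$. Otherwise, let $\kappa = \lfloor (\log K)/14 \rfloor \geq (\log K)/28$ and $\bm{a} = (m/\kappa)\bm{w}$. For $\bm{u} \in \mathcal{U}$, define $\tau_i(\bm{u}) = \lfloor u_i/a_i \rfloor$. Then $\lVert \bm{\tau}(\bm{u}) \rVert_1 \leq \kappa$ by~\eqref{eq:fair}. Moreover, for points $\bm{v}_l \in \mathcal{U}$,
\begin{equation*}
\bm{\tau}(\bm{u}) \leq \sum_l \bm{\tau}(\bm{v}_l) \quad \Longrightarrow \quad \bm{u} \leq \bm{a} + \sum_l \bm{v}_l.
\end{equation*}
Lemma~\ref{lem:types} with $\mathcal{T} = \bm{\tau}(\mathcal{U})$ thus yields at most $K$ combinations of points of $\mathcal{U}$, each of total weight at most $15m/\kappa \leq 420\,m/\log K$, such that every point of $\mathcal{U}$ is dominated by one of them. We apply Observation~\ref{obs:dom} and let $\theta \downarrow \theta^\star$.

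The second claim is the bound of~\cite{BG12}, which we reprove under our assumptions. Let $I = \{ i : M_i > \sqrt{m}\, w_i \}$. Every $\bm{u} = \bm{h}(\bxi)$ is dominated by $\sqrt{m}\,\bm{w} + \sum_{i \in I} (u_i/M_i) \bm{u}^i$, and~\eqref{eq:fair} gives $\sum_{i \in I} u_i/M_i \leq \sqrt{m}$. Observation~\ref{obs:dom} applies again.
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

For $\Gamma \in [m]$, consider the budget set $\Xi = \{ \bxi \in [0,1]^m : \e^\top \bxi \leq \Gamma \}$ and the problem
\begin{equation}\label{eq:budget}
\sup_{\bxi \in \Xi} \; \inf_{\y \geq \bm{0}} \left\{ \sum_{A} y_A \, : \, \sum_{A \ni i} y_A \geq \xi_i \;\; \forall i \in [m] \right\},
\end{equation}
which has one variable for each set $A \subseteq [m]$ with $|A| \leq \Gamma$. The indicator vectors of these sets are the vertices of $\Xi$, and so $\theta^\star = 1$.

The idea of the lower bound for $D = 1$ is as follows. We split the blocks at random into two halves. A cheap cover of a transversal must use sets $A$ that meet it many times, and thus in both halves. On the other hand, some piece contains many quadruples of transversals $(a,b)$, $(a,b')$, $(a',b)$, $(a',b')$, where $a, a'$ and $b, b'$ refer to the two halves. On such a quadruple, an affine and nonnegative policy satisfies $\y(a,b) \leq \y(a,b') + \y(a',b)$. Each term on the right is independent of one half of $(a,b)$, and it is exponentially unlikely to cover much of that half.

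\begin{prop}[Lower Bounds]\label{prop:lower}
Problem~\eqref{eq:budget} satisfies $\theta^0_K \geq q K^{-1/\Gamma}$. For $D \geq 1$, with $r = D + 1$ and $\eta = 1/(r 2^r)$, it satisfies
\begin{equation*}
\theta^D_K \; \geq \; \min\left\{ \frac{\Gamma}{16 r^2}, \;\; \frac{\eta q}{e} \, (4K)^{-2^r/(\eta\Gamma)} \right\}.
\end{equation*}
\end{prop}

\begin{proof}
Fix $\rho > \theta^D_K$ and $K$ policies such that each $\bxi \in \Xi$ is served at cost $\rho$ by one of them. For a decision $\y$, we write $z_i = \sum_{A \ni i} y_A$. If $\y \geq \bm{0}$ has cost at most $\rho$, then
\begin{equation}\label{eq:mass}
\bm{z} \geq \bm{0} \qquad \text{and} \qquad \e^\top \bm{z} \leq \rho\Gamma.
\end{equation}
A constant policy of this kind has $z_i \geq 1$ for at most $\rho\Gamma$ coordinates. By the inequality of arithmetic and geometric means, it serves at most $\rho^\Gamma$ of the $q^\Gamma$ realizations $\bm{\chi}(s)$. This proves the first claim. For the second claim, we assume that $\rho \leq \Gamma/(16r^2)$ and proceed in three steps.

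\emph{Step 1: Splitting the blocks.} Fix a transversal $s$, and let $\y$ be the decision taken at $\bm{\chi}(s)$ by the first policy that serves it. Set $\pi_j = 1/z_{(j, s_j)} \in (0, 1]$ and
\begin{equation*}
X_A(J) = \sum_{j \in J} \pi_j \, \mathbb{I}[(j, s_j) \in A] \quad \text{for } J \subseteq [\Gamma], \qquad X_A = X_A([\Gamma]).
\end{equation*}
By construction, $\sum_A y_A X_A = \Gamma$. Assign each block independently and uniformly to one of $r$ groups $J_1, \ldots, J_r$. Each $X_A(J_t)$ has mean $X_A/r$ and variance at most $X_A/r$. We have
\begin{equation*}
0 \; \leq \; X_A/r - \min_t X_A(J_t) \; \leq \; \Big( \sum_t \big( X_A(J_t) - X_A/r \big)^2 \Big)^{1/2},
\end{equation*}
and the right-hand side has expectation at most $\sqrt{X_A}$. The Cauchy--Schwarz inequality gives $\sum_A y_A \sqrt{X_A} \leq \sqrt{\rho\Gamma} \leq \Gamma/(4r)$. By Markov's inequality, with probability at least $1/2$,
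\begin{equation}\label{eq:balanced}
\sum_A y_A \min_t X_A(J_t) \; \geq \; \frac{\Gamma}{2r}.
\end{equation}
Averaging over $s$, we can fix one partition $J_1, \ldots, J_r$, one policy and a set $P \subseteq [q]^\Gamma$ of density at least $1/(2K)$ such that this policy serves $\bm{\chi}(s)$ and satisfies~\eqref{eq:balanced} for every $s \in P$. We denote its decision at $\bm{\chi}(s)$ by $\y(s)$, and we define $\bm{z}(s)$ accordingly.

\emph{Step 2: Exchanging the groups.} Draw $s$ and $s'$ independently and uniformly from $[q]^\Gamma$. For $\omega \subseteq [r]$, let $s^\omega$ agree with $s'$ on the groups $J_t$, $t \in \omega$, and with $s$ on the others. Let $\mathcal{E}$ be the event that $s^\omega \in P$ for all $\omega$. Applying the Cauchy--Schwarz inequality once for each group, as in the classical count of complete partite subhypergraphs (cf.~\cite{Erd64}), gives
\begin{equation}\label{eq:boxes}
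\mathbb{P}[\mathcal{E}] \; \geq \; (2K)^{-2^r}.
\end{equation}
A monomial of degree at most $D < r$ involves no coordinate from at least one of the groups. Hence $\sum_\omega (-1)^{|\omega|} \y(s^\omega) = \bm{0}$. On $\mathcal{E}$, all vectors $\y(s^\omega)$ are nonnegative, so $\y(s) \leq \sum_{|\omega| \text{ odd}} \y(s^\omega)$. We can therefore write
\begin{equation*}
\y(s) = \sum_{|\omega| \text{ odd}} \y^\omega \qquad \text{with} \qquad \bm{0} \leq \y^\omega \leq \y(s^\omega).
\end{equation*}
For each $\omega$ of odd size, fix in advance an index $t \in \omega$ and write $J(\omega) = J_t$. On $\mathcal{E}$, inequality~\eqref{eq:balanced} yields
\begin{equation*}
\frac{\Gamma}{2r} \; \leq \; \sum_{|\omega| \text{ odd}} \; \sum_{j \in J(\omega)} \pi_j \sum_{A \ni (j, s_j)} y^\omega_A \; \leq \; \sum_{|\omega| \text{ odd}} Z_\omega,
\qquad \text{where} \quad Z_\omega = \sum_{j \in J(\omega)} \min\left\{ 1, \, z_{(j, s_j)}(s^\omega) \right\}.
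\end{equation*}
Indeed, the term for $(\omega, j)$ in the middle expression is at most $1$ because $\y^\omega \leq \y(s)$, and it is at most $z_{(j, s_j)}(s^\omega)$ because $\y^\omega \leq \y(s^\omega)$ and $\pi_j \leq 1$. On $\mathcal{E}$, one of the $2^{r-1}$ odd sets $\omega$ thus satisfies $s^\omega \in P$ and $Z_\omega \geq \eta\Gamma$.

\emph{Step 3: Using independence.} Fix $\omega$ and condition on a value of $s^\omega$ in $P$. Since $s^\omega$ takes its entries in $J(\omega)$ from $s'$, the entries $s_j$, $j \in J(\omega)$, remain independent and uniform. By~\eqref{eq:mass}, $Z_\omega$ is a sum of independent $[0,1]$-valued random variables with total mean at most $\rho\Gamma/q$. The Chernoff bound shows that $Z_\omega \geq \eta\Gamma$ has conditional probability at most $(e\rho/(\eta q))^{\eta\Gamma}$. Together with~\eqref{eq:boxes}, we obtain
\begin{equation*}
(2K)^{-2^r} \; \leq \; 2^{r-1} \left( \frac{e\rho}{\eta q} \right)^{\eta\Gamma},
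\end{equation*}
which implies $\rho \geq (\eta q/e)(4K)^{-2^r/(\eta\Gamma)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Proposition~\ref{prop:upper}, as $\theta^D_K \leq \min\{\theta^0_K, \theta^1_1\}$ for $D \geq 1$. For $D = 0$, Proposition~\ref{prop:lower} with $\Gamma = \lceil \log K \rceil$ gives $\theta^0_K \geq q/2 \geq m/(8 \log K)$. For $D \geq 1$, we take $\Gamma = \lceil \max\{\sqrt{m}, \log K\} \rceil \leq m$. Then $\Gamma \geq \sqrt{m}$, $(4K)^{1/\Gamma} \leq 8$ and $q \geq \frac{1}{4}\min\{\sqrt{m}, m/\log K\}$, and Proposition~\ref{prop:lower} gives the claim.
\end{proof}

\begin{rem}[Lifted Decision Rules]
The degree enters the proof only through the vanishing alternating sum in Step~2. The lower bound therefore holds whenever each policy is a sum of arbitrary functions of at most $D$ parameters each. For $D = 1$, each of the $K$ pieces may thus carry its own lifted rule with axial breakpoints~\cite{GWK15} or its own threshold policy~\cite{BEG20}.
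\end{rem}

\subsection{Instances with Few Variables}\label{sec:compact}

Problem~\eqref{eq:budget} has superpolynomially many variables, which is unavoidable for budget sets and nonnegative data by~\cite{EHG21}. We now show that with only $m + 1$ variables, a ratio of $m^{1/2-\epsilon}$ can still require $2^{\Omega(m^{2\epsilon})}$ affine pieces. For nonnegative data, this trade-off is tight up to logarithmic factors.

\begin{thm}[Few Variables]\label{thm:compact}
Let $2 \leq K \leq 2^m$, and consider covering problems with $\mathcal{X} \subseteq \mathbb{R}^{N_1}_+$, $\mathcal{Y} = \mathbb{R}^{N_2}_+$, $\bm{T}, \bm{W} \geq \bm{0}$ and $\bm{d} > \bm{0}$.
\begin{enumerate}
\item[(i)] Some such problem with $N_2 \leq m + 1$ has $\theta^1_K/\theta^\star = \Omega\big(\sqrt{m/\log K}\big)$.
\item[(ii)] Every such problem has $\theta^1_K/\theta^\star = \mathcal{O}\big(\sqrt{m \log(2m) \log(2N_2)/\log K}\big)$.
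\end{enumerate}
\end{thm}

\begin{proof}
For the first statement, let $\Gamma = \lceil 3 \log K \rceil > \ln(2K^2)$. If $\Gamma > m$, the claim follows from $\theta^1_K \geq \theta^\star$. Otherwise, by leaving at most half of the constraints vacuous, we may assume that $m = \Gamma q$. Set $\delta = \sqrt{\Gamma/m} \leq 1$ and $\Xi = [0, \delta]^m + \{ \bm{v} \geq \bm{0} : \e^\top \bm{v} \leq \Gamma \}$, and consider
\begin{equation*}
\sup_{\bxi \in \Xi} \; \inf_{\y \geq \bm{0}} \left\{ y_0 + y_1 + \ldots + y_m \, : \, \delta y_0 + \Gamma y_i \geq \xi_i \;\; \forall i \in [m] \right\}.
\end{equation*}
Similar recourse matrices are used against a single affine policy in~\cite{BG12, TWS22}. Clearly $0 < \theta^\star \leq 2$. Let $\varepsilon = 10^{-6}$. We suppose that $K$ affine policies serve all of $\Xi$ at cost $\varepsilon/\delta$ and derive a contradiction.

Let $\bxi = \delta\bm{u} + \bm{\chi}(s)$, where $\bm{u} \in [0,1]^m$ and $s \in [q]^\Gamma$ are independent and uniform. One of the policies serves $\bxi$ with probability at least $1/K$. Let $P$ be the polyhedron of realizations that it serves, and write $z_i(\bxi) = \Gamma y_i(\bxi) = z_i(\bm{0}) + \bm{b}_i^\top \bxi$. On $P$ we have
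\begin{equation}\label{eq:onP}
\bm{z} \geq \bm{0}, \qquad \bm{z} \geq \bxi - \varepsilon\e, \qquad \e^\top \bm{z} \leq \varepsilon\Gamma/\delta = \varepsilon\delta m.
\end{equation}

\emph{Step 1: Bounding the gradients.} For some $s^0$, the convex set $Q = \{ \bm{u} \in [0,1]^m : \delta\bm{u} + \bm{\chi}(s^0) \in P \}$ has volume at least $1/K$. Let $\bSig$ be its covariance matrix, and set $\bm{g}_i = \bSig^{1/2}\bm{b}_i$. Applying (F1) to each $z_i$, viewed as a function of $\bm{u} \in Q$, and using~\eqref{eq:onP}, we get $\sum_i \lVert \bm{g}_i \rVert_2 \leq \varepsilon m$. The set $H = \{ i : \lVert \bm{g}_i \rVert_2 > \sqrt{\varepsilon} \}$ therefore has at most $\sqrt{\varepsilon}\, m$ elements.

\emph{Step 2: Discretizing the thin directions.} Let $\beta_1, \ldots, \beta_r$ be the eigenvalues of $\bSig^{1/2}$ that are below $1/27$, and let $E$ be the span of their eigenvectors. By Markov's inequality, at least half of $Q$ projects into an ellipsoid in $E$ with semi-axes $\sqrt{2r}\,\beta_l$. The unit ball of $E$ has volume at most $(2\pi e/r)^{r/2}$, so (F2) gives
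\begin{equation*}
1/(2K) \; \leq \; (8\pi e)^{r/2} \prod_{l} \beta_l \; \leq \; \prod_{l} 9\beta_l.
\end{equation*}
(This also holds if $r = 0$.) Our random realizations have norm at most $R = 2\sqrt{\Gamma}$. The component of $\bSig^{-1/2}\bxi$ orthogonal to $E$ thus has norm at most $27R$. Its component in $E$ lies in the ellipsoid $\mathcal{F}$ with semi-axes $R/\beta_l > 27R$. Let $\mathcal{N}$ be a maximal $27R$-separated subset of $\mathcal{F}$. The open balls of radius $27R/2$ around its points are disjoint and lie in $\frac{3}{2}\mathcal{F}$, so $|\mathcal{N}| \leq \prod_l (9\beta_l)^{-1} \leq 2K$. Hence each of our realizations satisfies
\begin{equation}\label{eq:net}
\bSig^{-1/2}\bxi = \bm{p} + \bm{v} \qquad \text{for some } \bm{p} \in \mathcal{N} \text{ and } \lVert \bm{v} \rVert_2 \leq 27\sqrt{2}\,R \leq 77\sqrt{\Gamma}.
\end{equation}

\emph{Step 3: Concentration.} Define $f_{\bm{p},\bm{v}}(i) = 1$ for $i \in H$. For $i \notin H$, let $f_{\bm{p},\bm{v}}(i)$ be the projection of $z_i(\bm{0}) + \bm{g}_i^\top(\bm{p} + \bm{v})$ onto $[0,1]$. Set
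\begin{equation*}
\Phi_{\bm{p}}(s) = \sup_{\lVert \bm{v} \rVert_2 \leq 77\sqrt{\Gamma}} \; \Big\{ \sum_{j \in [\Gamma]} f_{\bm{p},\bm{v}}(j, s_j) - \frac{1}{q} \sum_{i \in [m]} f_{\bm{p},\bm{v}}(i) \Big\}.
\end{equation*}
The second term is the expectation of the first. With independent random signs $\epsilon_j$, symmetrization and the contraction principle give
\begin{equation*}
\mathbb{E}\,\Phi_{\bm{p}} \; \leq \; 154\sqrt{\Gamma} \;\, \mathbb{E}\, \Big\lVert \sum_j \epsilon_j \, \mathbb{I}[(j, s_j) \notin H] \, \bm{g}_{(j, s_j)} \Big\rVert_2 \; \leq \; 154\sqrt{\varepsilon}\,\Gamma \; = \; 0.154\,\Gamma.
\end{equation*}
Changing one $s_j$ changes $\Phi_{\bm{p}}$ by at most $1$. The bounded differences inequality therefore gives $\mathbb{P}[\Phi_{\bm{p}} \geq 0.99\,\Gamma] \leq e^{-\Gamma}$.

If $\bxi \in P$, choose $\bm{p}$ and $\bm{v}$ as in~\eqref{eq:net}. Then $z_i(\bm{0}) + \bm{g}_i^\top(\bm{p} + \bm{v}) = z_i(\bxi)$, and~\eqref{eq:onP} shows that
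\begin{equation*}
\Phi_{\bm{p}}(s) \; \geq \; (1 - \varepsilon)\Gamma - (|H| + \varepsilon\delta m)/q \; \geq \; (1 - 2\varepsilon - \sqrt{\varepsilon})\Gamma \; \geq \; 0.99\,\Gamma.
\end{equation*}
Thus $1/K \leq \mathbb{P}[\bxi \in P] \leq 2K e^{-\Gamma}$, which contradicts the choice of $\Gamma$. We conclude that $\theta^1_K \geq \varepsilon\sqrt{m/\Gamma}$.

For the second statement, let $t = \lfloor \log K/\log(2N_2) \rfloor$. If $t = 0$, Proposition~\ref{prop:upper} suffices. Otherwise, we use the setting of Section~\ref{sec:upper} with $\mathcal{U}$ equal to the convex hull of the points
\begin{equation*}
\bm{p}^j = \bm{T}\x + (\theta - \bm{c}^\top\x)\,\bm{W}\e_j/d_j, \qquad j \in [N_2].
\end{equation*}
This set has the required properties because the data are nonnegative. Let $\gamma = 8\ln(2m)/t$, $\rho = \sqrt{m\gamma}$ and $I = \{ i : \gamma M_i > \rho w_i \}$. Given $\bm{u} = \bm{h}(\bxi)$, choose a convex combination $\bm{p} \geq \bm{u}$ of the points $\bm{p}^j$, and let $\bar{\bm{p}}$ be the average of $t$ independent samples from it. If $p_i \geq \gamma M_i$, the Chernoff bound gives $\mathbb{P}[2\bar{p}_i < p_i] \leq e^{-t\gamma/8} = 1/(2m)$. Some outcome $\bar{\bm{p}}$ therefore satisfies $u_i \leq \max\{2\bar{p}_i, \gamma M_i\}$ for all $i$, and hence
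\begin{equation*}
\bm{u} \; \leq \; 2\bar{\bm{p}} + \rho\bm{w} + \sum_{i \in I} (u_i/M_i)\,\bm{u}^i.
\end{equation*}
By~\eqref{eq:fair}, $\sum_{i \in I} u_i/M_i \leq \gamma m/\rho = \rho$. There are at most $N_2^t \leq K$ possible averages $\bar{\bm{p}}$, so Observation~\ref{obs:dom} gives $\theta^1_K \leq \lceil 2 + 2\rho \rceil \theta$. It remains to let $\theta \downarrow \theta^\star$.
\end{proof}

\section{General Problems}\label{sec:general}

We now drop the covering assumptions and study the scaling factor $\sigma_K(\Xi)$. We first describe it geometrically. A \emph{chart} of $\Xi$ consists of finitely many nodes $\bm{v}_l \in \Xi$ and affine functions $\lambda_l$ such that $\sum_l \lambda_l(\bxi) = 1$ and $\sum_l \lambda_l(\bxi)\bm{v}_l = \bxi$ for all $\bxi \in \mathbb{R}^n$. Its \emph{cell} is the polytope on which all $\lambda_l$ are nonnegative. The gradients $\bm{b}_l$ of the functions $\lambda_l$ satisfy
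\begin{equation}\label{eq:identity}
\sum_l \bm{v}_l \bm{b}_l^\top = \bm{I}.
\end{equation}

\begin{obs}\label{obs:charts}
The scaling factor $\sigma_K(\Xi)$ is the infimum of all $\sigma$ for which the cells of $K$ charts of $\Xi$ cover $\Xi/\sigma$.
\end{obs}

\begin{proof}
Suppose that $K$ cells cover $\Xi/\sigma$, and let $\x$ have worst-case cost below $\theta$ over $\Xi$. For each node $\bm{v}_l$ of a chart, choose a feasible recourse decision $\y(\bm{v}_l)$ with total cost at most $\theta$. By convexity, the affine policy $\sum_l \lambda_l(\bxi)\y(\bm{v}_l)$ serves the entire cell at cost $\theta$. Hence $\sigma_K(\Xi) \leq \sigma$.

Conversely, let $\sigma$ have the property that defines $\sigma_K(\Xi)$. Given $\varepsilon > 0$, choose a matrix $\bm{V}$ whose columns lie in $(1+\varepsilon)\Xi$ and whose convex hull contains $\Xi$. The problem with zero objective and the constraints $\bm{V}\y = \bxi$, $\e^\top\y = 1$, $\y \geq \bm{0}$ is feasible over $\Xi$, so $K$ affine policies serve $\Xi/\sigma$. A policy that does not satisfy the equations identically is feasible only within a hyperplane. The feasible regions of the other policies are closed and cover a dense subset of $\Xi/\sigma$, and thus all of it. After rescaling by $1/(1+\varepsilon)$, these policies form charts of $\Xi$ whose cells cover $\Xi/((1+\varepsilon)\sigma)$.
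\end{proof}

\subsection{Boxes and Ellipsoids}

Every full-dimensional box or ellipsoid is an affine image of $B_\infty^n$ or $B_2^n$, so it suffices to treat these two sets. Our construction uses Hadamard matrices with random signs, a standard device for flattening vectors (see, e.g.,~\cite{AC09}).

\begin{thm}[Boxes and Ellipsoids]\label{thm:box}
For $\Xi \in \{B_2^n, B_\infty^n\}$ and $1 \leq K \leq 2^n$, we have
\begin{equation*}
\frac{1}{20} \max\left\{ \frac{n}{\sqrt{K}}, \, \sqrt{n} \right\} \; \leq \; \sigma_K(\Xi) \; \leq \; \left( \frac{2n^2}{K} + 4n\ln(4n) \right)^{1/2}.
\end{equation*}
\end{thm}

\begin{proof}
Let $\alpha = 1$ for the box and $\alpha = 1/\sqrt{n}$ for the ball, so that $\alpha B_\infty^n \subseteq \Xi \subseteq \alpha\sqrt{n}\,B_2^n$.

For the upper bound, let $N \in [n, 2n)$ be a power of two. Take $n$ columns of an $N \times N$ Hadamard matrix. For each $k \in [K]$, multiply these columns by independent random signs, and denote the rows of the result by $\bm{a}_{kl} \in \{-1, 1\}^n$, $l \in [N]$. Since $\sum_l \bm{a}_{kl}\bm{a}_{kl}^\top = N\bm{I}$, the nodes $\pm\alpha\bm{a}_{kl}$ and the functions $(1 \pm \bm{a}_{kl}^\top\bxi/\alpha)/(2N)$ form a chart with the cell
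\begin{equation*}
P_k = \left\{ \bxi \, : \, |\bm{a}_{kl}^\top\bxi| \leq \alpha \;\; \forall l \in [N] \right\}.
\end{equation*}
Let $t^2 = 2n/K + 4\ln(4n)$ and $\sigma = t\sqrt{n}$. Every $\bxi \in \Xi/\sigma$ has norm at most $\alpha/t$. If it lies in no cell, then some vector of the form $\bm{Z} = \sum_k \pm\bm{a}_{k l_k}$ satisfies $\bm{Z}^\top\bxi > K\alpha$, and so $\lVert \bm{Z} \rVert_2 > Kt$. There are at most $(4n)^K$ choices of the signs and the indices $l_k$. For each choice, the entries of $\bm{Z}$ are independent sums of $K$ independent random signs. Comparing their even moments with those of a normal distribution gives $\mathbb{E}\exp(Z_i^2/(4K)) \leq \sqrt{2}$. By Markov's inequality, the cells fail to cover $\Xi/\sigma$ with probability at most
\begin{equation*}
(4n)^K \, 2^{n/2} \, e^{-Kt^2/4} \; = \; (2/e)^{n/2} \; < \; 1.
\end{equation*}

For the lower bound, suppose that $K$ cells cover $\Xi/\sigma$. Consider a full-dimensional cell with covariance matrix $\bSig$. By (F1), we have $\sum_l \lVert \bSig^{1/2}\bm{b}_l \rVert_2 \leq 1$, and so~\eqref{eq:identity} gives $\tr \bSig^{1/2} = \sum_l \bm{v}_l^\top\bSig^{1/2}\bm{b}_l \leq \alpha\sqrt{n}$. Since the normal distribution maximizes entropy for a given covariance matrix, the volume of the cell is at most
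\begin{equation*}
(2\pi e)^{n/2} \det \bSig^{1/2} \; \leq \; \big( \alpha\sqrt{2\pi e/n} \big)^n.
\end{equation*}
The set $\Xi/\sigma$ has volume at least $(2\alpha/\sigma)^n$, and $K \leq 2^n$. Hence $\sigma \geq \sqrt{n/(2\pi e)}$, which proves the lower bound for $K > n/8$.

For $K \leq n/8$, we construct a short vector that lies in no cell. Let $\gamma = 4/n$. For any chart, any point $\bxi$ and any matrix $\bm{G}$ with $\tr \bm{G} > n/4$, equation~\eqref{eq:identity} gives
\begin{equation*}
\sum_l \lambda_l(\bxi - \gamma\bm{G}\bm{v}_l) \; = \; 1 - \gamma \tr \bm{G} \; < \; 0.
\end{equation*}
Thus there is an index $l$ such that the step from $\bxi$ to $\bxi - \gamma\bm{G}\bm{v}_l$ makes $\lambda_l$ negative. Starting from $\bxi = \bm{0}$, we take one such step for each of the $K$ charts. Before a step, let $\bm{A}$ be the matrix whose at most $K$ columns are the current point and the gradients of the functions made negative so far. We will choose $\bm{G}$ with spectral norm at most $1$ and $\bm{A}^\top\bm{G} = \bm{0}$. Then these functions stay negative, and each step is orthogonal to the current point. The final point lies in no cell, and $\lVert \bxi \rVert_2^2 \leq K\gamma^2\alpha^2 n$ holds throughout.

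For the ball, let $\bm{G}$ be the orthogonal projector onto the kernel of $\bm{A}^\top$, whose trace is at least $n - K$. The final point has norm at most $4\sqrt{K}/n$, so $\sigma > n/(4\sqrt{K})$.

For the box, call a coordinate \emph{frozen} if $|\xi_i| > 2\gamma\sqrt{K}$. At most $n/4$ coordinates are frozen. Apply (F3) with the bound $4K/n$ to the matrix obtained from $\bm{A}$ by setting the frozen rows to zero, and then set the frozen diagonal entries of $\bm{M}$ to zero as well. At least $n/2$ diagonal entries of $\bm{M}$ equal $1$, and the projector $\bm{\Pi}$ onto the column space of $\bm{M}\bm{A}$ has $\Pi_{ii} \leq 4K/n$. The matrix $\bm{G} = \bm{M}(\bm{I} - \bm{\Pi})\bm{M}$ has spectral norm at most $1$, satisfies $\bm{A}^\top\bm{G} = \bm{0}$, and has trace at least $n/2 - K > n/4$. For $\bm{v} \in B_\infty^n$, the vector $\bm{G}\bm{v}$ vanishes on the frozen coordinates, and $|(\bm{G}\bm{v})_i| \leq 1 + \sqrt{n\,\Pi_{ii}} \leq 3\sqrt{K}$. Hence $\lVert \bxi \rVert_\infty \leq 5\gamma\sqrt{K}$ throughout, and $\sigma > n/(20\sqrt{K})$.
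\end{proof}

\begin{rem}[Tractability]
For $K = 1$, the choice $\bm{G} = \bm{I}$ and $\gamma \downarrow 1/n$ is the familiar trace argument for $\sigma_1(\Xi) \geq n$. With $K = n$ pieces, the factor drops to $\mathcal{O}(\sqrt{n \log n})$. The cells $P_k$ do not depend on the problem data, and they cover $\Xi/\sigma$ with probability at least $1 - (2/e)^{n/2}$. If $\mathcal{X}$ and $\mathcal{Y}$ are polyhedra, then optimizing $\x$ together with one affine policy on each set $P_k \cap (\Xi/\sigma)$ is, by standard dualization~\cite{BGGN04}, a linear or second-order cone program of size polynomial in $K$ and the input.
\end{rem}

\subsection{Project Management}

The project management experiments of~\cite{SGW} use a network from~\cite{WKR12} with $n$ consecutive phases. Phase $i$ consists of two parallel tasks with durations $\xi_i$ and $1 - \xi_i$, where $\lVert \bxi - \e/2 \rVert_1 \leq 1/2$. The recourse decisions are the start times, and the objective is the makespan. Here $\theta^\star = (n+1)/2$, whereas one constant or affine policy achieves only $n$. The experiments cover $n \leq 8$ and $K \leq 4$. We determine the order of the gap for all $n$ and $2 \leq K \leq 2^n$.

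\begin{thm}[$1$-Norm Ball]\label{thm:project}
For $2 \leq K \leq 2^n$, we have $\sigma_K(B_1^n) = \Theta(n/\log K)$. Moreover, both $\theta^0_K$ and $\theta^1_K$ equal $n/2 + \Theta(n/\log K)$ in the project management problem.
\end{thm}

\begin{proof}
Write $\bm{\zeta} = 2\bxi - \e$, and let $(1 + t_i)/2$ be the time allotted to phase $i$. Feasible schedules map affinely to feasible solutions of
\begin{equation}\label{eq:l1}
\sup_{\bm{\zeta} \in B_1^n} \; \inf_{\bm{t}} \left\{ \e^\top\bm{t} \, : \, \bm{t} \geq \bm{\zeta}, \; \bm{t} \geq -\bm{\zeta} \right\},
\end{equation}
and their makespan is at least $(n + \e^\top\bm{t})/2$. Conversely, each feasible $\bm{t}$ maps affinely to a schedule with exactly this makespan. Thus $\theta^D_K = (n + \nu^D_K)/2$, where $\nu^D_K$ is the value of the $K$-adaptability problem of degree $D$ for~\eqref{eq:l1}. Problem~\eqref{eq:l1} has optimal value $1$ and is positively homogeneous, so $\sigma_K(B_1^n) \geq \nu^1_K$. It remains to bound $\nu^0_K$ and $\sigma_K(B_1^n)$ from above and $\nu^1_K$ from below.

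Let $\sigma = \lceil 420\,n/\log K \rceil$. We apply Proposition~\ref{prop:upper} to the problem of minimizing $\e^\top\bm{t}$ subject to $\bm{t} \geq \bm{u}$, with $\bm{u} \in B_1^n \cap \mathbb{R}^n_+$ uncertain. This gives $K$ vectors $\bm{t}^k \geq \bm{0}$, which we may enlarge so that $\e^\top\bm{t}^k = \sigma$, such that the boxes $[-\bm{t}^k, \bm{t}^k]$ cover $B_1^n$. Hence $\nu^0_K \leq \sigma$. The nodes $\pm\e_i$ and the functions $(t^k_i/\sigma \pm \zeta_i)/2$ form a chart with the cell $[-\bm{t}^k, \bm{t}^k]/\sigma$, so $\sigma_K(B_1^n) \leq \sigma$ as well.

For the lower bound, let $\Gamma = \lceil 6\log K \rceil$, so that $K < e^{\Gamma/8}$. If $\Gamma > n$, the bound $\nu^1_K \geq 1$ suffices. Otherwise, form $\Gamma$ blocks of size $q = \lfloor n/\Gamma \rfloor$. We show that $\nu^1_K \geq q/535$. Suppose that $K$ affine policies serve $B_1^n$ at cost $\rho$, where we may assume that $4\rho \leq q$.

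Fix a transversal $s$, and consider the $2^\Gamma$ realizations $\Gamma^{-1}\sum_j \epsilon_j\e_{(j, s_j)}$ with $\bm{\epsilon} \in \{-1, 1\}^\Gamma$. Some policy $k$ serves more than $2^\Gamma e^{-\Gamma/8}$ of them. By Hoeffding's inequality, this exceeds the size of a Hamming ball of radius $\Gamma/4$, so two of these realizations differ on a set $I$ of more than $\Gamma/4$ blocks. At their midpoint, policy $k$ takes a decision $\bm{t} \geq \bm{0}$ with $\e^\top\bm{t} \leq \rho$ and $t_{(j, s_j)} \geq 1/\Gamma$ for all $j$.

The midpoint vanishes on the blocks in $I$. Hence $\bm{t}$ is determined by $k$, $I$ and $(\epsilon_j, s_j)_{j \notin I}$. At most $\rho\Gamma$ entries of $\bm{t}$ reach $1/\Gamma$, so these data leave at most $(\rho\Gamma/|I|)^{|I|} \leq (4\rho)^{|I|}$ possibilities for $(s_j)_{j \in I}$. There are at most $3^\Gamma$ choices of $I$ and the signs outside $I$. Counting all transversals in this way yields
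\begin{equation*}
q^\Gamma \; \leq \; K \, 3^\Gamma q^\Gamma \, (4\rho/q)^{\Gamma/4}.
\end{equation*}
Therefore $\rho \geq q/(324\sqrt{e}) \geq q/535$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For covering problems, the worst-case performance of $K$-adaptable affine decision rules is, up to a constant factor, the better of the performances of one affine policy and of $K$ constant policies. Any scheme that partitions the uncertainty set and guarantees a ratio $\rho$ below a small multiple of $\sqrt{m}$ must create $2^{\Omega(m/\rho)}$ cells on some instance, however the cells are chosen. For general problems over boxes and ellipsoids, in contrast, a linear number of random pieces reduces the scaling factor from $n$ to $\mathcal{O}(\sqrt{n\log n})$, and $2^n$ pieces cannot reduce it below the order $\sqrt{n}$.

Several questions remain open. Logarithmic gaps are left in Theorem~\ref{thm:compact} and, for $K > n/\log n$, in Theorem~\ref{thm:box}. Our constant policies come from an existence argument, and we do not know whether they can be found in time polynomial in $K$ and the input size under continuous recourse. Finally, it would be useful to identify the geometric property of a general uncertainty set that decides whether its scaling factor decays polynomially or logarithmically in $K$.

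\end{document}
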